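# A Sharp Threshold for Benign Overfitting in ReLU Networks with Linear Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Placing linear layers in front of a two-layer ReLU network leaves its capacity unchanged, but changes which interpolant has the smallest sum of squared weights. We determine when that interpolant generalizes from noisy labels. For $L\ge3$ layers, Gaussian inputs in dimension $d$, and $n=d^\kappa$ samples with $\kappa>1$, there is a threshold at $\kappa=(L-1)/(L-2)$. Below it, the error of every minimum cost interpolant stays bounded away from zero, even when the target is zero. Above it, every minimum cost interpolant is consistent for every target of moderate cost (for $L=3$ we exclude integer $\kappa$). Hence, for each $L\ge3$, there are sample sizes at which depth $L$ fails and depth $L+1$ succeeds, although both express the same functions. We also determine the order of the minimum cost on both sides of the threshold.

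## 1 Introduction

Among the many networks that fit a training set exactly, weight decay favors those of small *representation cost*, the least sum of squared weights with which an architecture can express a function. Ongie and Willett (2022) proposed a way to isolate the effect of depth on this preference: put linear layers in front of a two-layer ReLU network. All depths then express the same functions, and only the cost changes. They showed that the extra layers act as a Schatten penalty, which steers the interpolant toward a low-dimensional subspace.

The reason to study such a bias is to understand generalization. This paper answers the following question: **At which depths does the minimum cost interpolant of noisy data recover the target function?**

For Gaussian data and $L\ge3$ layers, the answer is governed by the sample size
$$n=d^{(L-1)/(L-2)}.$$
The threshold arises because there are two competing ways to store label noise. A network can adapt a subspace of dimension about $n/d$ to the noise, at cost about $(n/d)^{(L-1)/L}$. It can also use many nearly cancelling units on a subspace chosen in advance, at cost about $n^{1/L}$. We prove that the cheaper of the two gives the order of the minimum cost. When the first is cheaper, *every* nearly optimal interpolant carries noise onto test points. When the second is cheaper, *none* does.

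### 1.1 Related work

Parkinson, Ongie and Willett (2023) showed that linear layers favor single- and multi-index models, and observed better generalization in experiments. Representation costs of deep networks with a ReLU in every layer are studied by Jacot (2023) and Ongie and Parhi (2026). Parkinson et al. (2024) separated depths two and three in sample complexity, using a target that is expensive at the smaller depth. Our separation holds for targets that are cheap at every depth, and comes entirely from how noise is fitted.

Consistency despite interpolation of noise is called *benign overfitting* (Bartlett et al., 2020). An error that stays bounded without vanishing is called *tempered* (Mallinar et al., 2022). Benign overfitting has been analyzed for general norms (Koehler et al., 2021; Barzilai and Shamir, 2026) and for linearized networks (Ghorbani et al., 2021; Montanari and Zhong, 2022).

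For nonlinear networks, it is known mainly when the dimension is at least comparable to the sample size (Frei et al., 2023; Kornowski et al., 2023; Karhadkar et al., 2024), or under special initializations (Park et al., 2025). In dimension one, minimum norm networks overfit in a tempered or catastrophic way (Kornowski et al., 2023; Joshi et al., 2024). We know of no earlier result deciding consistency of noisy interpolation with linear layers. Here $n\gg d$ and the cost is not convex.

The proofs borrow several ideas.

- Matching the cost of an interpolant against a Gaussian width, with the sharp constant, is the strategy of Koehler et al. (2021).
- Fitting labels by perturbing random gates and iterating on the residual follows Daniely (2020) and Bubeck et al. (2020).
- Removing low-degree polynomials follows Ghorbani et al. (2021).
- For $L\ge4$ we use typical subspaces as in Hausladen et al. (1996), and cavity arguments from spin glass theory (Talagrand, 2011).

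### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and $L^2$ norms, $\|\cdot\|_{\mathcal S^q}$ for the Schatten quasi-norm, and $[t]_+=\max\{t,0\}$. The standard Gaussian measure is $\gamma$. Throughout,
$$q=\frac2{L-1},\qquad p=\frac2{L-2},\qquad \kappa_L=\frac{L-1}{L-2}=1+\frac p2,\qquad m=\frac nd,\qquad \ell=\log n .$$
Note that $1/q=1/p+1/2$. Limits are taken as $d\to\infty$, and "whp" means with probability tending to one. Constants $c,C>0$ may depend on $L$ and $\kappa$.

## 2 Definitions

A network with $L$ layers, of any finite widths, computes
$$f(x)=a^\top[W_{L-1}\cdots W_1x+b]_++c .$$
The representation cost $R_L(f)$ is the infimum of $\frac1L\big(|a|^2+\sum_j\|W_j\|_F^2\big)$ over all networks computing $f$. It is convenient to use the homogeneous version $Q_L(f)=R_L(f)^{L/2}$.

Fix $L\ge3$ and $\kappa>1$, and let $n=\lceil d^\kappa\rceil$. The training data are
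$$y_i=f_*(x_i)+\xi_i,\qquad x_i\sim N(0,I_d),\qquad \xi_i\sim N(0,1),$$
with all $x_i,\xi_i$ independent. Other noise levels follow by rescaling. The target may depend on $d$, and we assume only that
$$R_L(f_*)^L=o\big(\min\{n,\ m^{L-1}\}\big).\tag{1}$$
For example, any fixed network applied to a fixed number of orthonormal projections of $x$ satisfies (1).

We call an interpolant $\hat f$ *minimal* if its cost is at most $1+o(1)$ times the infimum over all interpolants. This includes every exact minimizer. Its error is
$$\operatorname{err}(\hat f)=\mathbb E_{x\sim\gamma}\min\{1,|\hat f(x)-f_*(x)|\}.$$
A function $h$ *interpolates the noise* if $h(x_i)=\xi_i$ for all $i$.

## 3 Bounding the Representation Cost

This section collects the facts about $R_L$ that we need. Proofs are in Appendix A. The first is essentially due to Ongie and Willett (2022).

**Lemma 3.1.** *$Q_L(f)$ is the infimum of $|a|\,\|W\|_{\mathcal S^q}$ over representations $f(x)=a^\top[Wx+b]_++c$. Moreover, $R_L(f+g)\le R_L(f)+R_L(g)$.*

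The next lemma lets us build interpolants from continuous mixtures of units.

**Lemma 3.2.** *Let $f(x)=\mathbb E\big[s\,[w\cdot x+b]_+\big]$ for an integrable random triple $(s,w,b)$ with $|s|\le1$. Suppose $w=\sum_jw_j$, where the $w_j$ lie in fixed orthogonal subspaces of dimensions $r_j$. Then a finite network $\tilde f$ agrees with $f$ on the sample and has*
$$Q_L(\tilde f)^q\le\sum_jr_j^{1-q/2}\big(\mathbb E|w_j|^2\big)^{q/2}.$$

For lower bounds, we cover the sublevel sets of $Q_L$ by convex sets. The *cell* $\mathcal K(A,\delta,B)$ consists of all functions
$$c+\sum_ka_k\big[(A^\top u_k+e_k)\cdot x+b_k\big]_+,\qquad |u_k|\le1,\quad|e_k|\le\delta,\quad\sum_k|a_k|\le B .$$

**Lemma 3.3.** *For $0<\delta\le1$, the set $\{Q_L<B\}$ is covered by at most $\exp(Cd\,\delta^{-p})$ cells $\mathcal K(A,\delta,B)$ with $\|A\|_{\mathcal S^p}\le1$.*

Finally, small residuals can be removed exactly.

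**Lemma 3.4.** *Whp, every $u\in\mathbb R^n$ is interpolated by a network with $Q_L\le\ell^C|u|$.*

## 4 Minimal $R_L$ Interpolants of Noisy Labels

**Theorem 4.1.** *Let $L\ge3$, assume (1), and let $\hat f$ be any minimal interpolant.*

*(a) If $1<\kappa<\kappa_L$, then whp*
$$\gamma\big(|\hat f-f_*|>\tfrac14\big)\ge c\qquad\text{and}\qquad c\,m^{L-1}\le R_L(\hat f)^L\le C\,m^{L-1}.$$
*The overfitting is tempered: for each fixed $t\ge1$, whp $\gamma(|\hat f-f_*|\ge t)\le Ct^{-p/4}$.*

*(b) If $\kappa>\kappa_L$, with $\kappa$ not an integer when $L=3$, then $\operatorname{err}(\hat f)\to0$ in probability. Moreover, whp*
$$R_L(\hat f)^L=\begin{cases}(1+o(1))\,n/\Lambda_\kappa^2,&L=3,\\[2pt] n\,(\log n)^{L-\frac32-\frac1{L-2}+o(1)},&L\ge4.\end{cases}$$
*Here $\Lambda_\kappa$ is the largest $L^2(N(0,1))$ distance from a step function $\mathbf 1\{t+b>0\}$ to the polynomials of degree less than $\lfloor\kappa\rfloor$.*

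Since $\kappa_L$ decreases strictly from $2$ to $1$, every added layer matters.

**Corollary 4.2.** *Let $L\ge3$ and $\kappa_{L+1}<\kappa<\kappa_L$, and suppose $f_*$ has bounded cost at each fixed depth. Then minimal interpolants are inconsistent at depths $3,\dots,L$ and consistent at every fixed depth greater than $L$.*

The theorem follows from four propositions about pure noise. All proofs are in Appendices B and C.

### 4.1 Below the threshold

Here $1<\kappa<\kappa_L$.

**Proposition 4.3.** *Whp, some $h$ with $Q_L(h)\le Cm^{1/q}$ interpolates the noise.*

**Proposition 4.4.** *For every $b>0$ there are $c_b,C_b>0$ such that, for each fixed $t\ge1$, whp every $h$ that interpolates the noise with $Q_L(h)<b\,m^{1/q}$ satisfies*
$$Q_L(h)\ge c\,m^{1/q},\qquad\gamma(|h|\ge t)\le C_bt^{-p/4},\qquad\gamma(|h|>\tfrac14)\ge c_b.$$

Thus, below the threshold, consistent interpolation costs an unbounded factor more than the minimum.

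### 4.2 Above the threshold

Here $\kappa$ is as in Theorem 4.1(b). The main step is a construction and a lower bound whose constants match.

**Proposition 4.5.** *For every small $\varepsilon>0$ there is a deterministic sequence $\Lambda=\Lambda(d,\varepsilon)$ with the following properties, where $C$ does not depend on $\varepsilon$.*

*(i) Whp, some $h$ with $Q_L(h)\le(1+C\varepsilon)\sqrt n/\Lambda$ interpolates the noise.*

*(ii) Let $n\le N\le2n$ and $B\le n$. Let $\alpha\in[\alpha_0,1]^N$ with $\alpha_0>0$ fixed. Let each $\varphi_i$ be $1$-Lipschitz, bounded by $\ell$, and constant on each side of $[-\ell,\ell]$. Then, for independent $x_i\sim\gamma$ and $g_i\sim N(0,1)$,*
$$\mathbb E\sup_{Q_L(f)<B}\ \sum_{i\le N}\alpha_ig_i\,\varphi_i(f(x_i))\le(1+C\varepsilon)B\Lambda|\alpha|+o(n).$$

*For $L=3$, $\Lambda=\Lambda_\kappa$. For $L\ge4$, $\Lambda^{-2}=\ell^{L-\frac32-\frac1{L-2}+o(1)}$.*

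**Proposition 4.6.** *For every constant $C_0$, whp every $h$ that interpolates the noise with $Q_L(h)<(1+C_0\varepsilon)\sqrt n/\Lambda$ satisfies*
$$Q_L(h)\ge(1-C\varepsilon)\sqrt n/\Lambda,\qquad\mathbb E_\gamma\min\{1,|h|\}\le C\varepsilon^{1/3},$$
*where $C$ may depend on $C_0$ but not on $\varepsilon$.*

## 5 Examples illustrating how noise is stored

The following constructions attain the costs in Theorem 4.1.

### 5.1 A subspace adapted to the noise

Let $z$ be a block of $k\asymp n/d$ coordinates and $x$ a disjoint block. The function
$$\tfrac12\big(|z+Vx|-|z-Vx|\big),\qquad V\propto\sum_i\xi_iz_ix_i^\top,$$
depends on $2k$ directions and fits most of the noise. It has only a constant multiple of $n$ adjustable parameters. More directions would dilute its effect on test points, but the linear layers charge for each of them.

### 5.2 Random gates with tuned offsets

Above the threshold we average many units $\pm[w\cdot x'+v\cdot x''+b]_+$. The *gate* $w$ is random and ignores the data. The *tuning vector* $v$ is chosen, separately for each gate, to correlate with the noise. Their contributions add up at the training points and cancel elsewhere.

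For $L=3$, the vector $v$ is linear in the labels and uses almost all $d$ coordinates. For $L\ge4$, the whole network uses only $(\log n)^{O(1)}$ coordinates, and $v$ nearly maximizes a random field.

## 6 Discussion

Linear layers can decide whether interpolation is consistent, without any change in capacity. They lower the sample size needed for benign overfitting from $d^2$ at depth three to $d^{3/2}$ at depth four and $d^{4/3}$ at depth five, with the exponent tending to one. Below these sizes the failure comes from interpolation itself, since $n\gg d$ samples suffice to learn a target of bounded cost with a norm constraint (Bach, 2017).

The results concern Gaussian data, fixed depth, and nearly global minimizers. They do not describe gradient descent. Consistency is proved for a bounded loss. It gives vanishing squared error for bounded targets after clipping the predictions, and we make no claim without clipping. The cases $\kappa=\kappa_L$, and integer $\kappa$ at $L=3$, remain open.

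## A Proofs of Results in Section 3

### A.1 Proof of Lemma 3.1

By Lemma 3.2 of Ongie and Willett (2022), $R_L(f)$ is the infimum of $\frac1L|a|^2+\frac{L-1}L\|W\|_{\mathcal S^q}^q$ over two-layer representations. Minimizing over the rescalings $(a/t,tW,tb)$ gives $(|a|\,\|W\|_{\mathcal S^q})^{2/L}$. Subadditivity follows by running two networks side by side. ∎

### A.2 Proof of Lemma 3.2

By Carathéodory's theorem, a finitely supported law with masses $\pi_k$ gives the same values on the sample and the same moments $\mathbb E|w_j|^2$. Multiply the $k$th triple by $\sqrt{\pi_k}$ to obtain a unit of the network. Then $|a|\le1$ and $W^\top W=M:=\sum_k\pi_kw^{(k)}w^{(k)\top}$. In a basis adapted to the subspaces, concavity gives $\operatorname{tr}M^{q/2}\le\sum_iM_{ii}^{q/2}$. Apply concavity again within each subspace. ∎

### A.3 Proof of Lemma 3.3

Take a representation with $|a|<B$ and $W=U\Sigma V^\top$, where $\|W\|_{\mathcal S^q}=1$. Write $W=(U\Sigma^{q/2})A$ with $A=\Sigma^{1-q/2}V^\top$. The first factor has Frobenius norm $1$, and $\|A\|_{\mathcal S^p}=1$ because $p(1-q/2)=q$. Normalizing the rows of the first factor and using Cauchy–Schwarz gives $f\in\mathcal K(A,0,B)$.

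By Hinrichs, Prochno and Vybíral (2017), the unit ball of $\mathcal S^p$ in $\mathbb R^{d\times d}$ has a $\delta$-net in operator norm of size $\exp(C_pd\,\delta^{-p})$. Replace $A$ by its nearest net point. ∎

### A.4 Proof of Lemma 3.4

Let $z_i$ consist of the first $r=\lceil\ell^2\rceil$ coordinates of $x_i$. Whp $|z_i|^2\le4r$ and $|z_i-z_j|^2\ge r$ for $i\ne j$. Then the matrix $K_{ij}=e^{-|z_i-z_j|^2/2}$ satisfies $K\succeq I/2$.

For $w\sim N(0,I_r)$ put $a(w)=\sum_j(K^{-1}u)_je^{-\mathrm iw\cdot z_j}$. Then $\mathbb E|a|^2\le2|u|^2$, and $\operatorname{Re}\mathbb E[a(w)e^{\mathrm iw\cdot z}]$ interpolates $u$. On $|t|\le T=2\sqrt r|w|$, a shifted cosine is a constant plus a mixture of ReLUs of total weight at most $1+2T$. So $u$ is interpolated by a constant plus a mixture of unit-norm units in $\mathbb R^r$ of total weight at most $\ell^C|u|$. Apply Lemma 3.2. ∎

## B Proofs of Results in Section 4

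We use standard symmetrization, contraction, chaining and concentration inequalities without comment; see Boucheron et al. (2013) and Vershynin (2018). Proposition 4.5 is proved in Appendix C.

### B.1 Proof of Theorem 4.1

Let $R^*$ be the infimum of the cost of interpolating the noise. The function $h=\hat f-f_*$ interpolates the noise. Subadditivity gives
$$R_L(\hat f)\le(1+o(1))\big(R^*+R_L(f_*)\big),\qquad|R_L(h)-R_L(\hat f)|\le R_L(f_*).$$
By (1), $R_L(f_*)$ is of smaller order than the bounds on $R^*$ in Propositions 4.3 and 4.5(i). So Proposition 4.4 applies to $h$ in case (a). In case (b), Proposition 4.6 applies for every small $\varepsilon$. ∎

### B.2 Proof of Proposition 4.3

Let $\mathcal U=\{u\in\mathbb R^n:|u|\le\sqrt n,\ \max_i|u_i|\le\ell\}$.

*One step.* Fix $u\in\mathcal U$ and a set of $2d'$ coordinates, where $d'\ge d/\ell^3$. Put $k=\lceil1000n/d'\rceil$. We claim that, with probability $1-o(1/\ell)$, a network $f$ on these coordinates has $Q_L(f)\le Ck^{1/q}$ and leaves a residual in $\frac12\mathcal U$.

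Within this step, let $x_i$ denote the first $d'$ of these coordinates. With probability $1-O(1/n)$, all $i$ satisfy $|x_i|^2=(1+o(1))d'$ and
$$v_i:=d'^{-2}\sum_{j\ne i}u_j^2(x_i\cdot x_j)^2\le2n/d'\le k/500 .$$
Condition on this event. Let $z_i$ be $k$ further coordinates, and define
$$V=\frac1{d'\sqrt k}\sum_ju_jz_jx_j^\top,\qquad f(z,x)=\tfrac12\big(|z+Vx|-|z-Vx|\big).$$
Then $Vx_i=\frac{|x_i|^2}{d'\sqrt k}u_iz_i+\zeta_i$, where $\zeta_i\sim N(0,v_iI_k/k)$ is independent of $z_i$. Hence $e_i=z_i\cdot\zeta_i/|z_i|$ is Gaussian with variance at most $1/500$. Also $\mathbb E\|V\|_F^2\le k/500$. With probability at least $1/2$, therefore,
$$\|V\|_F^2\le k,\quad|e|^2\le n/50,\quad|e_i|\le\ell/4,\quad|z_i|^2=(1+o(1))k,\quad|Vx_i|^2\le k/200\quad\text{for all }i.$$
On this event,
$$f(z_i,x_i)=\frac{2|z_i|}{|z_i+Vx_i|+|z_i-Vx_i|}\big((1+o(1))u_i+e_i\big),$$
and the fraction lies in $[0.99,1]$. The $i$th residual is thus at most $|u_i|/8+|e_i|$, so the residual lies in $\frac12\mathcal U$.

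We have $f=\sqrt{2\pi}\,\mathbb E\big[s[g\cdot(z+sVx)]_+\big]$ for a random sign $s$ and $g\sim N(0,I_k)$. Lemma 3.2, with one subspace of dimension $2k$, gives $Q_L\le Ck^{1/q}$. Since $\kappa<2$, there is room for $\lceil\ell\rceil$ disjoint blocks $z$, and one of them succeeds with probability $1-2^{-\ell}$. This proves the claim.

*Iteration.* Whp $\xi\in2\mathcal U$. At step $s$ use fresh coordinates with $d'=\lfloor d/(4s^2)\rfloor$. The current residual is independent of them, so the claim halves its bound. After $O(\ell)$ steps the residual has norm at most $1/n$, and Lemma 3.4 removes it. The total $R_L$ cost is at most
$$C\sum_s2^{-2s/L}(s^2m)^{(L-1)/L}+o(1)\le Cm^{(L-1)/L}.\qquad∎$$

### B.3 Proof of Proposition 4.4

Put $B=bm^{1/q}$ and $\delta=Dm^{-1/p}$, with $D$ a constant. Lemma 3.3 gives at most $\exp(CD^{-p}n)$ cells. We have $B\delta\sqrt d=bD\sqrt n$, and $\delta\sqrt d\to\infty$ because $\kappa<\kappa_L$.

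*Complexity of a cell.* Take $N\asymp n$ Gaussian points. Whp they all have norm at most $2\sqrt d$, and their data matrix has norm at most $2\sqrt N$. As $\|A\|_F\le1$, for each $A$ at most $4N/(\delta^2d)=o(n)$ points have $|Ax_i|>\delta\sqrt d$.

Let $\varphi$ be a fixed $1$-Lipschitz function, constant on each side of a bounded interval. On the remaining points, every inner weight of the cell has $|w\cdot x_i|\le R:=3\delta\sqrt d$. Without changing the vectors $(\varphi(f(x_i)))_i$ on these points, we may restrict the biases to $[-R,R]$ and the constant term to size $2BR+O(1)$. Two applications of contraction now give, for every index set $I$ and random signs $\epsilon_i$,
$$\mathbb E_\epsilon\sup_{f\in\mathcal K(A,\delta,B)}\sum_{i\in I}\epsilon_i\varphi(f(x_i))\le CbD\sqrt{n|I|}+o(n).\tag{2}$$
By bounded differences and a union bound over cells,
$$\mathbb E\sup_{Q_L(f)<B}\frac1n\sum_{i\le n}\epsilon_i\varphi(f(x_i))\le CbD+C\|\varphi\|_\infty D^{-p/2}+o(1).\tag{3}$$

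*Cost and tails.* Take $\epsilon_i=\operatorname{sign}\xi_i$, and let $\varphi$ clip to $[-1,1]$. An interpolant of the noise makes the average in (3) at least $1/2$ whp. Choosing $D$ large and then $b$ small proves the first claim.

Next take $\varphi=\min\{t,|\cdot|\}$ and $D=\sqrt t$. Symmetrization and (3) give $\mathbb E_\gamma\varphi(h)\le1+Cb\sqrt t+Ct^{1-p/4}$ whp. This proves the second claim.

*Inconsistency.* We use Theorem 4.4 of Rudelson and Vershynin (2006), with both its scale and its exponent parameter fixed. It gives absolute constants $t_0,C$ with the following property. A $[0,1]$-valued class on $N$ points, with fat-shattering dimension at most $v\le N$ at scale $t_0$, has a $\frac14$-net in the supremum norm of size
$$\exp\big(Cv\log^{5/4}(CN/v)\big).$$

Let $T$ be a large integer and $D=(\log T)^{-1/4}$. Add fresh points to the sample so that there are $N=Tn$ in all. By (2), in each cell the functions $\min\{1,|f|\}$ have fat-shattering dimension at most $Cb^2D^2n$. So all cells together have a $\frac14$-net of size $\exp(C_bn(\log T)^{3/4})$. We choose it to depend only on the unordered set of $N$ points.

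Let $I=\{i\le n:|\xi_i|\ge1\}$. Whp $|I|\ge n/4$. Given its size and the unordered points, $I$ is a uniformly random subset.

Suppose some $h$ as in the proposition has $\gamma(|h|>\frac14)\le1/(2T)$, and select one before drawing the fresh points. Whp at most $n$ fresh points have $|h|>\frac14$. If $g$ is the net point nearest to $\min\{1,|h|\}$, then $\{g>\frac12\}$ contains $I$ and has at most $2n$ elements. The probability that any net point has this property is at most
$$\exp\big(C_bn(\log T)^{3/4}\big)\,(2/T)^{n/4}+o(1).$$
This tends to zero once $T$ is large enough in terms of $b$. ∎

### B.4 Proof of Proposition 4.6

Let $\operatorname{clip}$ truncate to $[-\ell,\ell]$. Whp an interpolant of the noise has $\sum_i\xi_i\operatorname{clip}h(x_i)=(1+o(1))n$. The supremum in Proposition 4.5(ii) has variance $O(n\ell^2)$. Taking $N=n$, $\alpha_i=1$ and $g=\xi$ there proves the first claim.

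For the second, put $\theta=\varepsilon^{1/3}$, $M=\lceil\theta n\rceil$, $\varphi=\min\{1,|\cdot|\}$ and $B=(1+C_0\varepsilon)\sqrt n/\Lambda$. Draw fresh points $z_1,\dots,z_M$ and set
$$\Xi=\sup_{Q_L(f)<B}\Big\{\sum_{i\le n}\xi_i\operatorname{clip}f(x_i)+\theta\sum_{j\le M}\big(\mathbb E_\gamma\varphi(f)-\varphi(f(z_j))\big)\Big\}.$$
By Gaussian symmetrization, replacing the second sum with $\sqrt{2\pi}\,\theta\sum_jg_j\varphi(f(z_j))$ can only increase the expectation. Proposition 4.5(ii) then gives
$$\mathbb E\,\Xi\le(1+C\varepsilon)\sqrt{n(n+2\pi\theta^2M)}+o(n)\le(1+C\varepsilon)n .$$
Since $\operatorname{Var}\Xi=O(n\ell^2)$, the same bound holds whp.

Let $I$ index the $M$ smallest $|\xi_i|$. Whp these are all at most $2\theta$. Replace the points $(x_i)_{i\in I}$ by $z_1,\dots,z_M$, keeping the labels. The new sample has the same law as the original one, so it suffices to treat an interpolant $h$ selected from it.

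The removed points are independent of $h$ and $\xi$, and $\sum_{i\in I}\xi_i=O_P(\sqrt n)$. Hence $\sum_{i\in I}\xi_i\operatorname{clip}h(x_i)=o(n)$ whp. Evaluating the supremum at $h$ gives
$$\Xi\ge n-4\theta^2M+\theta M\big(\mathbb E_\gamma\varphi(h)-2\theta\big)-o(n).$$
Comparing the two bounds yields $\theta^2\,\mathbb E_\gamma\varphi(h)\le C\varepsilon$. ∎

## C Proof of Proposition 4.5

In this appendix, a constant multiplying $\varepsilon$ is independent of $\varepsilon$. Other constants and $o(1)$ terms may depend on $\varepsilon$ and $\alpha_0$. We use two Gaussian facts repeatedly.

- **Comparison.** If the squared increments of one centered Gaussian process are at most those of another, so is its expected supremum. If the squared increments of two such processes on $M$ points differ by at most $\Delta$, their expected maxima differ by at most $\sqrt{\Delta\log M}$ (Chatterjee, 2005).
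- **Union bound.** If an index set is split into $M$ parts and all variances are at most $s^2$, the expected supremum exceeds the largest one among the parts by at most $s\sqrt{2\log M}$.

### C.1 Reduction of (ii) to single units

For $F\in\mathbb R^N$ and $\mathcal F\subset\mathbb R^N$, write
$$\|F\|_\alpha^2=\frac{\sum_i\alpha_i^2F_i^2}{|\alpha|^2},\qquad\operatorname{width}(\mathcal F)=\mathbb E_g\sup_{F\in\mathcal F}\frac{|\sum_i\alpha_ig_iF_i|}{|\alpha|}.$$
We identify functions with their values on the sample. As $\kappa>\kappa_L$, we can choose $\delta=d^{-1/2-c}$ so that Lemma 3.3 gives at most $\exp(n^{1-c})$ cells. We will prove the following, uniformly in $A$.

> **(D)** Let $\|A\|_{\mathcal S^p}\le1$. With probability at least $1/2$, there is a subspace $E\subset\mathbb R^N$ of dimension at most $n^{1-c}$ that contains the constants, and a set $\mathcal F$ of width at most $(1+C\varepsilon)\Lambda$, such that $E+\mathcal F$ contains every unit $[(A^\top u+e)\cdot x+b]_+$ with $|u|\le1$ and $|e|\le\delta$.

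To see that (D) implies (ii), let $\Xi_A$ be the supremum over one cell. On the event in (D), each function in the cell is $F_0+F_1$, with $F_0\in E$ and $F_1\in B\operatorname{conv}(\pm\mathcal F)$. Whp all $|x_i|\le2\sqrt d$. Since the $\varphi_i$ are eventually constant, we may then assume $|F_0|\le n^C$.

Replace $F_0$ by a point of a $1$-net of size $\exp(C\ell n^{1-c})$, at an expected error $O(\sqrt n)$. For fixed $F_0$, comparison removes the $\varphi_i$ and bounds the expectation by $B|\alpha|\operatorname{width}(\mathcal F)$. The variances are at most $N\ell^2$, so the union bound over $F_0$ adds $o(n)$.

This bounds $\mathbb E_g\Xi_A$ with probability at least $1/3$. By Gaussian concentration in $g$ and bounded differences in the $x_i$, both $\mathbb E_g\Xi_A$ and $\Xi_A$ are subgaussian about their mean at scale $C\ell\sqrt n$. So the bound holds for $\mathbb E\,\Xi_A$, and the maximum over cells adds $o(n)$.

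### C.2 Three layers

Let $k=\lfloor\kappa\rfloor\ge2$ and $\Lambda=\Lambda_\kappa$. Let $\psi_b$ be the part of $[t+b]_+$ of Hermite degree greater than $k$. Then $\psi_b'$ is the part of $\mathbf 1\{t+b>0\}$ of degree at least $k$, and $\Lambda=\max_b\|\psi_b'\|$.

**Proof of (D).** Take $A$ diagonal with decreasing entries. The inner weights $w=A^\top u+e$ satisfy $\mathbb E\sup_wg\cdot w\le\|A\|_F+\delta\sqrt d\le1+o(1)$.

By Chevet's inequality, whp $\sup_{|w|=1}N^{-1}\sum_i|w\cdot x_i|^{2\kappa}\le C$. Consider a family of piecewise polynomials in two unit projections $w\cdot x$ and $\tilde w\cdot x$, with boundedly many pieces and envelope $C(1+|w\cdot x|^k+|\tilde w\cdot x|^k)$. The families of this kind used below have pseudo-dimension $O(d)$. Since $\kappa>k$, truncation and the VC theorem show that $\|\cdot\|_\alpha$ converges uniformly on them to the $L^2(\gamma)$ norm.

Fix small constants $\eta$, then $\zeta$, then $\eta'\le\eta/2$. Let $w_1$ consist of the first $\lceil\eta'^{-2}\rceil$ coordinates of $w$, so that $|w-w_1|\le2\eta'$. Call $(w,b)$ *outer* if $|w_1|\ge\eta$ or $|b|\ge\eta$, and *inner* otherwise.

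Half-spaces in a fixed dimension are totally bounded in $L^1(\gamma)$. So, for $\eta'$ small enough, there is a fixed finite family $\mathcal G$ of half-space indicators with the following property. Whp every outer gate $\mathbf 1\{w\cdot x+b>0\}$ differs from a member of $\mathcal G$ on at most $\zeta N$ points.

Let $E$ be spanned by the polynomials of degree at most $k$ and the products of members of $\mathcal G$ with affine functions. Then $\dim E\le Cd^k$. Let $\pi(w,b)$ be the $\|\cdot\|_\alpha$-orthogonal projection of the unit onto $E^\perp$, and let $\mathcal F$ be the set of these projections.

*Outer units.* The derivative of a unit is its gate times an affine function. By the fourth moment bound, the derivative of $\pi$ in $w$ has norm at most $C\zeta^{1/4}$. Its derivative in $b$ has norm at most $C\min\{\zeta^{1/2},b^{-2}\}$, whose integral is at most $C\zeta^{1/4}$. Also $\pi=0$ for large $|b|$.

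In each of the regions $\{b\ge\eta\}$, $\{b\le-\eta\}$ and $\{|w_1|\ge\eta\}$, two weights are joined by a path of length at most $C|w-\tilde w|$. Comparison shows that the outer units have width at most $C\zeta^{1/4}$.

*Inner units.* We claim that, for unit vectors $w,\tilde w$ and every $b$,
$$\|\pi(w,b)-\pi(\tilde w,b)\|_\alpha\le(\Lambda+\varepsilon)|w-\tilde w|.\tag{4}$$
Let $c_j$ be the normalized Hermite coefficients of $\psi_b$. When the angle is at least $\varepsilon$, (4) follows from uniform convergence and
$$\|\psi_b(w\cdot x)-\psi_b(\tilde w\cdot x)\|^2=2\sum_jc_j^2\big(1-(w\cdot\tilde w)^j\big)\le\|\psi_b'\|^2|w-\tilde w|^2 .$$
For smaller angles, integrate along the great circle. The derivative in a unit direction $v\perp w$ equals $\psi_b'(w\cdot x)\,v\cdot x$ modulo $E$, and this has norm at most $\Lambda+o(1)$.

For general weights, shrink the longer one to the length of the shorter and use homogeneity. This gives
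$$\|\pi(w,b)-\pi(\tilde w,\tilde b)\|_\alpha^2\le(\Lambda+2\varepsilon)^2|w-\tilde w|^2+C\big((|w|-|\tilde w|)^2+(b-\tilde b)^2\big).$$
Inner units have $|w|\le2\eta$, $|b|\le\eta$ and $\|\pi\|_\alpha\le C\eta$. By comparison, their width is at most $(\Lambda+2\varepsilon)(1+o(1))+C\eta$. Taking $\eta$ and $\zeta$ small proves (D).

**Proof of (i).** Let $b$ attain $\Lambda$. Split $x=(x',x'')$ into dimensions $r=\lfloor d^{1-\beta}\rfloor$ and $d'=d-r$, where $\beta>0$ is small enough that $n/r^k\le d^{1-\beta}$.

Let $w$ be uniform on the unit sphere of $\mathbb R^r$. Let $\chi_i\in L^2(dw)$ be the component of $w\mapsto\mathbf 1\{w\cdot x_i'+b>0\}$ on spherical harmonics of degree at least $k$. Its norm depends only on $|x_i'|$. Whp $\|\chi_i\|=\Lambda'+O(d^{-c})$ for all $i$, where $\Lambda'$ is the value at $|x'|=\sqrt r$. Convergence of spherical marginals to the Gaussian gives $\Lambda'\to\Lambda$.

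The operator $\mathbb E\,\chi_i\otimes\chi_i$ commutes with rotations and has trace at most one, so its norm is at most $Cr^{-k}$. Rudelson's (1999) inequality for independent vectors of norm at most one gives
$$\mathbb E\Big\|\sum_j\chi_j\otimes\chi_j\Big\|\le C\big(n\|\mathbb E\,\chi_1\otimes\chi_1\|+\ell\big)\le Cd^{1-\beta}.\tag{5}$$

Put $\tau=d^{\beta/4}$ and $F(t,s)=\frac12([\tau t+s]_+-[\tau t-s]_+)$. Define
$$v(w)=\frac1{\sqrt{nd'}}\sum_j\xi_j\chi_j(w)x_j'',\qquad f(x)=\mathbb E_wF\big(w\cdot x'+b,\ v(w)\cdot x''\big).$$
Whp $\mathbb E_w|v(w)|^2=\Lambda^2+o(1)$, since the off-diagonal terms have total variance $O(1/d)$. By Lemma 3.2, the values of $f$ on the sample are realized with
$$Q_3\le\tau\sqrt r+\sqrt{d'}(\Lambda+o(1))=\sqrt{d'}(\Lambda+o(1)).$$

Let $f^{-i}$ be defined without the $i$th sample. It is odd in $\xi$, and $0\le\partial_sF\le1$. The Gaussian Poincaré inequality in $\xi$ and (5) give
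$$\mathbb Ef^{-i}(x_i)^2\le\frac1{nd'}\,\mathbb E\max_{j\ne i}(x_i''\cdot x_j'')^2\cdot\mathbb E\Big\|\sum_j\chi_j\otimes\chi_j\Big\|\le C\ell\,d^{1-\beta}/n .$$
Restoring sample $i$ shifts the second argument of $F$ by $\xi_i\chi_i(w)|x_i''|^2/\sqrt{nd'}$. We have $\partial_sF=\mathbf 1\{t>0\}$ unless $|t|\le|s|/\tau$. That event has probability $O(d^{-c})$, because $t$ has bounded density and $s$ has bounded second moment before and after the shift. Hence whp, with error measured in root mean square over $i$,
$$f(x_i)=\sqrt{d'/n}\,\big(\Lambda'^2\xi_i+O(d^{-c})\big).$$
Multiply $f$ by $\sqrt{n/d'}/\Lambda'^2$ and remove the residual with Lemmas 3.4 and 3.1. The result has $Q_3\le(1+o(1))\sqrt n/\Lambda$. ∎

### C.3 Four or more layers: definition of $\Lambda$

Now $p\le1$. Put
$$\eta=\ell^{-4L},\qquad\omega_0=\ell^{1/2+1/p},\qquad r_0=\ell^{1+p/4},\qquad\Lambda_0=\omega_0^{p/2-1}\ell^{-1/4}.$$
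Then $\Lambda_0^{-2}=\ell^{L-\frac32-\frac1{L-2}}$. A quantity is *negligible* if it is $O(\ell^{-C})$ for every $C$.

**High frequencies of a ReLU.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1-\varepsilon]$ and equals $1$ on $[1,\infty)$. Define
$$\psi_\omega(t)=-\frac1\pi\int_0^\infty\chi(\nu/\omega)\frac{\cos\nu t}{\nu^2}\,d\nu .$$
Then
$$[t]_+-\psi_\omega(t)=\frac t2+\frac1\pi\int_0^\infty\frac{1-(1-\chi(\nu/\omega))\cos\nu t}{\nu^2}\,d\nu.\tag{6}$$
We have $\psi_\omega(t)=\psi_1(\omega t)/\omega$. The function $\psi_1$ is Lipschitz and has integral zero, and both $\psi_1$ and $\psi_1'$ decay faster than any power. Moreover,
$$D_\omega(s):=\int\big(\psi_\omega(t+s)-\psi_\omega(t)\big)^2dt\asymp\omega^{-3}\min\{1,\omega^2s^2\}.\tag{7}$$

**Spectrum of a Gaussian kernel.** On $L^2(N(0,1))$, the kernel $e^{-a(x-\tilde x)^2/2}$ has eigenvalues $(1-z)z^j$, $j\ge0$, where $z/(1-z)^2=a$ (Rasmussen and Williams, 2006, §4.3.1). Let $\mathfrak s(a)$ be the entropy of this geometric law. It increases continuously from $0$ to $\infty$. As the law has mean at most $a$,
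$$\mathfrak s(a)\le\log(1+a)+a\log(1+1/a).\tag{8}$$

**Lemma C.1.** *Consider the kernel $\exp(-\frac12\sum_{i\le r}a_i(x_i-\tilde x_i)^2)$ on $L^2(\gamma)$, where $r\le\ell^{O(1)}$, and let $S=\sum_i\mathfrak s(a_i)$. If $S\le(1-\varepsilon)\ell$, the eigenvalues below $n^{-1+\varepsilon/2}$ sum to at most $e^{-c\sqrt\ell}$. If $S\ge(1+\varepsilon)\ell$, the same bound holds for the eigenvalues above $n^{-1-\varepsilon/2}$.*

*Proof.* The eigenvalues form a product probability distribution. Under it, minus the logarithm of the eigenvalue has mean $S$. It is a nonnegative constant plus a sum of independent $Y_i\ge0$ with $\mathbb P(Y_i\ge t)\le e^{-t}$. Truncating the $Y_i$ at $\sqrt\ell$ changes probabilities and the mean by at most $re^{-\sqrt\ell}$, and leaves variance at most $S\sqrt\ell$. Apply Bernstein's inequality with deviation $\frac\varepsilon4\max\{S,\ell\}$. ∎

**Profiles.** A *profile* is a list of at most $\log^2\ell$ block dimensions $r_j$ and radii $\rho_j\ge0$ with
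$$\sum_jr_j\le1/\eta,\qquad\sum_jr_j^{1-q/2}\rho_j^q\le1+\varepsilon.\tag{9}$$
In particular, $\rho_j\le Cr_j^{-1/p}$. Its *orbit* is the set of vectors whose $j$th block has norm $\rho_j$ for every $j$. Its *frequency* $\omega$ is the largest $\nu\le1/\eta$ with
$$\sum_jr_j\,\mathfrak s(\nu^2\rho_j^2/r_j)\le(1-\varepsilon)\ell.\tag{10}$$
By (8), the $j$th term of (10) is at most $C\log\ell\cdot\min\{r_j,1+\nu^2\rho_j^2\}$.

Suppose $\omega<1/\eta$, so that (10) is an equality at $\nu=\omega$. Then some block has $\min\{r_j,\omega^2\rho_j^2\}\ge\ell^{1-o(1)}$. Consequently,
$$\omega\ge\omega_0\,\ell^{-o(1)},\qquad\omega|\rho|\ge\ell^{1/2-o(1)}.\tag{11}$$
For $w,\tilde w$ in the orbit and any $b$,
$$\|\psi_\omega(w\cdot x+b)\|^2\le\frac C{|\rho|\omega^3},\qquad\|\psi_\omega(w\cdot x+b)-\psi_\omega(\tilde w\cdot x+b)\|^2\le\frac{C\min\{1,\omega^2|w-\tilde w|^2\}}{|\rho|\omega^3}.\tag{12}$$
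The first bound holds because $w\cdot x$ has density at most $1/|\rho|$. The second follows from the first if $|w-\tilde w|\ge1/\omega$. Otherwise use (7) and the independence of $(w+\tilde w)\cdot x$ and $(w-\tilde w)\cdot x$.

To cover the orbit at scale $t$, we may ignore blocks with $\rho_j\le t/(2\log\ell)$. The other blocks have $r_j\le\ell^{o(1)}t^{-p}$. So the log covering number is at most $\ell^{o(1)}t^{-p}\log(e+1/t)$. By Dudley's bound, a Gaussian process with the increments in (12) has expected supremum at most
$$\big(\omega^{p-2}\,\ell^{-1/2+o(1)}\big)^{1/2}.\tag{13}$$

Call the profile *active* if $\omega\le\omega_0\ell^{1/8}$. In an active profile, the *gate blocks* are those with $\sqrt\ell<r_j\le r_0$, and the *tuning blocks* are those with $r_j>r_0$. Tuning blocks have $\omega\rho_j\le C\ell^{3/8}$. Hence the gate blocks contribute at least $(1-2\varepsilon)\ell$ to (10).

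Let $\tau^2$ be the sum of $\rho_j^2$ over the gate blocks, and let $T$ be the orbit of the tuning blocks. Then
$$\omega\tau\ge\ell^{1/2-o(1)},\qquad\omega|v|\le\ell^{3/8+o(1)}\quad(v\in T).\tag{14}$$
Let $Z$ be the centered Gaussian process on $T$ with covariance
$$\mathbb EZ_vZ_{\tilde v}=\frac1{\sqrt{2\pi}\,\tau}\int\mathbb E_x\big[\psi_\omega(t+v\cdot x)\,\psi_\omega(t+\tilde v\cdot x)\big]dt.\tag{15}$$
**We define $\Lambda$ as the supremum of $\mathbb E\sup_TZ$ over active profiles.**

The argument for (13), together with (14), gives $\Lambda\le\Lambda_0\ell^{o(1)}$. Conversely, take two blocks with $r_1=\lceil\ell\rceil$, $r_2=\lceil\omega_0^p\rceil$ and $\rho_j=cr_j^{-1/p}$. This profile has $\omega\asymp\omega_0$, $\omega\tau\asymp\sqrt\ell$ and $\omega\rho_2\asymp1$. Sudakov's inequality gives $\Lambda\ge c\sqrt{r_2/(\tau\omega^3)}\ge c\Lambda_0$.

### C.4 Four or more layers: proof of (D)

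**Step 1: discretization.** Take $A$ diagonal with nonnegative entries. Its entries larger than $\eta$ number $r\le1/\eta$. The remaining entries have Euclidean norm at most $\eta^{1-p/2}\le\sqrt\eta$. Group the $r$ large entries into $O(\log\ell)$ blocks, within each of which they differ by a factor of at most $1+\varepsilon$. By Hölder's inequality, the block norms of any $A^\top u$ with $|u|\le1$ satisfy (9).

Whp every inner weight of the cell has $|w\cdot x_i|\le2\ell$ for all $i$. So, modulo constants, we may assume $|b|\le2\ell$. Discard $e$ and the coordinates outside the blocks. Round the block norms down to multiples of $\eta^2$, the block directions to $\eta^2$-nets, and $b$ to a multiple of $\eta$. The resulting set $\Theta$ of pairs $(w,b)$ has $\log|\Theta|\le C\eta^{-1}\log\ell$.

A family indexed by $\Theta$ with norms $O(\eta)$ has width $O(\sqrt{\eta\log\ell})=o(\Lambda_0)$. The rounding errors also have width $o(\Lambda_0)$. Indeed, whp they have norm $O(\eta)$, and for a fixed rounded unit, comparison with linear functions bounds their width by $C(\sqrt\eta+\delta\sqrt d)$.

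Split each unit of $\Theta$ into $\psi_\omega(w\cdot x+b)$ and the low-frequency part (6), where $\omega$ is the frequency of the profile of $w$.

**Step 2: the low frequencies lie near a small subspace.** Write $e_\vartheta(x)=e^{\mathrm i\vartheta\cdot x}$. This is a $1$-Lipschitz function of $\vartheta$ with values in $L^2(\gamma)$. Consider $\vartheta=\nu w$ with $\nu\le\omega$, and round its block norms down to multiples $t_j$ of $\eta^5$.

Let $\zeta$ have independent blocks $N(0,t_j^2I/r_j)$. The operator $\mathbb E\,e_\zeta\otimes\bar e_\zeta$ has a kernel as in Lemma C.1, with $S\le(1-\varepsilon)\ell$. Let $P$ project onto its eigenvalues of size at least $n^{-1+\varepsilon/2}$. Then
$$\operatorname{rank}P\le n^{1-\varepsilon/2},\qquad\mathbb E\|(I-P)e_\zeta\|^2\le e^{-c\sqrt\ell}.$$
With probability $e^{-O(\log^2\ell)}$, every block norm of $\zeta$ is within $\eta^5$ of $t_j$. So $\|(I-P)e_\zeta\|$ is negligible for some such $\zeta$. Since $P$ commutes with block rotations, $\|(I-P)e_\vartheta\|\le\eta^4$.

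There are $n^{o(1)}$ choices of $(t_j)$. Let $E_0$ be the sum of the ranges of these projections and the affine functions of the $r$ coordinates. Then $\dim E_0\le n^{1-\varepsilon/3}$. In (6), the range $\nu\le\eta^2$ contributes at most $\eta^2t^2$, and the remaining plane waves have total coefficient at most $\eta^{-2}$. So every low-frequency part is within $\eta$ of $E_0$ in $L^2(\gamma)$.

To pass to the sample, let $K_0(x)$ be the sum of squares of an orthonormal basis of $E_0$. By Markov's inequality, whp at most $n^{1-\varepsilon/7}$ sample points have $K_0(x)>n^{1-\varepsilon/6}$ or have one of their $r$ coordinates larger than $\ell$ in absolute value. Let $E$ be spanned by $E_0$ and the indicators of these points.

At all other points, the squared error of the $L^2$ projection onto $E_0$ is at most $\ell^Cn^{1-\varepsilon/6}$. Bernstein's inequality and a union bound over $\Theta$ show that whp every low-frequency part is within $C\eta$ of $E$ in $\|\cdot\|_\alpha$. These errors have width $o(\Lambda_0)$.

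**Step 3: the high frequencies.** If $\omega=1/\eta$, then $|\psi_\omega|\le C\eta$, so these units contribute $o(\Lambda_0)$. For the others, Hoeffding's inequality shows that whp all empirical squared increments are within $n^{-1/3}$ of their $L^2(\gamma)$ values. By comparison, we may use the $L^2(\gamma)$ covariance.

Partition the signed units by sign, profile and bias. For active profiles, also fix the components of $w$ in all non-tuning blocks. There are $\exp(r_0\ell^{o(1)})$ parts. By (11) and (12), the union bound costs at most
$$\big(r_0\,\omega_0^{-2}\,\ell^{-1/2+o(1)}\big)^{1/2}=\Lambda_0\,\ell^{-p/8+o(1)}.$$
By (13), an inactive part contributes at most $\Lambda_0\ell^{-1/16+o(1)}$.

An active part consists, up to a common sign, of functions $\psi_\omega(t+v\cdot x)$ with $v\in T$. Here $t$ is Gaussian, independent of the tuning coordinates, with standard deviation at least $\tau$. Its density is at most $1/(\sqrt{2\pi}\tau)$, so the increments are dominated by those of $Z$. This part contributes at most $\Lambda$.

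Thus the total width is at most $(1+o(1))\Lambda$, which proves (D). ∎

### C.5 Four or more layers: proof of (i)

**Step 1: the network.** Choose an active profile with $\mathbb E\sup_TZ\ge(1-\varepsilon)\Lambda$. Enlarge each gate block to dimension $\lceil(1+4\varepsilon)r_j\rceil$. Let $x'$ and $x''$ be disjoint sets of input coordinates for the gate and tuning blocks.

Let the gate $w$ be centered Gaussian, with variance $\rho_j^2/((1-\varepsilon)^2r_j)$ in each coordinate of block $j$. Then $\mathbb E|w|^2\le(1+C\varepsilon)\tau^2$, and $|w|\ge\tau$ except with negligible probability.

We now view $e_{\nu x'}(w)=e^{\mathrm i\nu w\cdot x'}$ as an element of $L^2(dw)$. For $\nu\ge(1-\varepsilon)\omega$, the operator $\mathbb E_{x'}\,e_{\nu x'}\otimes\bar e_{\nu x'}$ is a Gaussian kernel with
$$S\ge(1+4\varepsilon)(1-2\varepsilon)\ell\ge(1+\varepsilon)\ell .$$
Let $P_\nu$ project onto its eigenvalues of size at most $n^{-1-\varepsilon/2}$. For every $a\in L^2(dw)$,
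$$\mathbb E_{x'}|\langle a,P_\nu e_{\nu x'}\rangle|^2\le n^{-1-\varepsilon/2}\|a\|^2.\tag{16}$$

Write $\phi_{w,v}(x)=[w\cdot x'+v\cdot x'']_+$ and $\psi_{w,v}(x)=\psi_\omega(w\cdot x'+v\cdot x'')$. Define
$$\tilde\psi_{w,v}(x)=-\frac1\pi\operatorname{Re}\int_0^\infty\frac{\chi(\nu/\omega)}{\nu^2}\,(P_\nu e_{\nu x'})(w)\,e^{\mathrm i\nu v\cdot x''}\,d\nu,$$
and let $\Delta(w,x)=\sup_v|\tilde\psi_{w,v}(x)-\psi_{w,v}(x)|$. Minkowski's inequality gives $\mathbb E_w\Delta^2\le1$ for every $x$. By Lemma C.1, $\mathbb E_{w,x}\Delta^2$ is negligible.

If $|w|\ge\tau$, then (15) minus $\mathbb E_x\psi_{w,v}\psi_{w,\tilde v}$ is a positive semidefinite kernel, by the density bound on $w\cdot x'$. Let $Z'$ be an auxiliary Gaussian process with this covariance. Set $Z'=0$ if $|w|<\tau$.

For a vector $g$ of standard Gaussian labels, let $\langle\cdot\rangle_g$ denote the average over independent draws $v,\tilde v\in T$ whose density, relative to the uniform measure, is proportional to $e^{\beta H(v)}$, where
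$$H(v)=Z'_v+\frac1{\sqrt n}\sum_jg_j\tilde\psi_{w,v}(x_j).$$
Here $\beta$ is a large fixed power of $\ell$. The network is
$$f(x)=\tfrac12\,\mathbb E_{w,Z'}\big[\langle\phi_{w,v}(x)\rangle_g-\langle\phi_{w,v}(x)\rangle_{-g}\big].$$
By Lemma 3.2 and (9), its values on the sample are realized with $Q_L\le1+C\varepsilon$. The same holds for any average of such networks over $g$.

**Step 2: two estimates for Gibbs averages.** Fix a function $G(w,v,\tilde v)$ with $|G|\le1$, and put $\Gamma(g)=\mathbb E_{w,Z'}\langle G\rangle_g$. Let $\Pi$ be the law of two independent draws from the Gibbs measure of $\beta Z$, averaged over $Z$. We claim that
$$\sqrt n\,\big(\Gamma(g)-\Gamma(-g)\big)\quad\text{and}\quad\Gamma(g)-\mathbb E_w\!\int G\,d\Pi\quad\text{are negligible in }L^2.\tag{17}$$

Expand in $g_j$ at zero:
$$\Gamma=\Gamma^{-j}+g_jT_1+g_j^2T_2+T_3 .$$
For $k\le3$, the $k$th derivative of $\langle G\rangle_g$ is a joint cumulant, bounded by $C\big(\beta(1+\Delta(w,x_j))/\sqrt n\big)^k$. Hence $|T_2|\le C\beta^2/n$. Using the third derivative where $\Delta\le1$ and the second elsewhere,
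$$|T_3|\le C\beta^3(1+|g_j|^3)\big(n^{-3/2}+n^{-1}\mathbb E_w\Delta(w,x_j)^2\big).$$
So $nT_3$ is negligible in $L^2$.

The term $T_1$ is $\beta/\sqrt n$ times an integral, against a weight of total mass at most one, of terms $\operatorname{Re}\langle a_\nu,P_\nu e_{\nu x_j'}\rangle$. Each $a_\nu$ is a Gibbs covariance at $g_j=0$, so it is bounded and independent of $x_j'$. By (16), $nT_1$ is also negligible in $L^2$.

Now $\Gamma(g)-\Gamma(-g)$ has mean zero over the signs of the $g_j$. Flipping one sign changes it only through terms of types $T_1$ and $T_3$. The Efron–Stein inequality over the signs proves the first part of (17).

Efron–Stein over the pairs $(x_j,g_j)$ gives $\operatorname{Var}\Gamma\le\ell^C/n$. It remains to find the mean. Given the inputs and a gate with $|w|\ge\tau$, the process $H$ is Gaussian. The supremum distance between its covariance and (15) has negligible expectation, by a net on $T$, Hoeffding's inequality and the bound on $\Delta$. By Gaussian interpolation, $\mathbb E\langle G\rangle$ changes by at most $C\beta^2$ times that distance. This proves (17).

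**Step 3: values at training points.** Condition on $x_i$ and expand $f(x_i)$ in $g_i$. The oscillation of $\phi_{w,v}(x_i)$ in $v$ is at most $C|x_i''|$, whose moments are $\ell^{O(1)}$. So (17) applies with the other $n-1$ samples, after subtracting $\phi_{w,0}(x_i)$ and normalizing.

Multiply the expansion by $\sqrt n$. The constant term is negligible by the first part of (17), and the second-order remainder is negligible by the derivative bound. In the linear term we may replace $\tilde\psi$ by $\psi$ and apply the second part of (17). We obtain, in $L^2$,
$$\sqrt n\,f(x_i)=K(x_i)\,g_i+\text{negligible},\tag{18}$$
where
$$K(x)=\frac\beta2\int\mathbb E_w\big[(\phi_{w,v}-\phi_{w,\tilde v})(x)\,(\psi_{w,v}-\psi_{w,\tilde v})(x)\big]\,\Pi(dv,d\tilde v).$$

**Step 4: a lower bound on $K$.** Call $x$ *typical* if the squared norm of each gate and tuning block is within a factor $1\pm\ell^{-1/8}$ of its dimension. These dimensions exceed $\sqrt\ell$, so atypical points have negligible probability. We claim that
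$$K(x)\ge\Lambda':=(1-C\varepsilon)\Lambda\qquad\text{for typical }x.\tag{19}$$

For typical $x$, the variable $w\cdot x'$ has a Gaussian density $\varrho$ with
$$\varrho(0)\ge\frac{1-C\varepsilon}{\sqrt{2\pi}\,\tau},\qquad|\varrho'|\le\frac{C\varrho(0)}\tau .$$
For real $a,\tilde a$, put
$$J(t)=\big([t+a]_+-[t+\tilde a]_+\big)\big(\psi_\omega(t+a)-\psi_\omega(t+\tilde a)\big).$$
Parseval's identity and $\chi\ge\chi^2$ give $\int J\ge D_\omega(a-\tilde a)$. Moreover,
$$\Big|\int J\cdot(\varrho-\varrho(0))\Big|\le C\varrho(0)\,\frac{\omega^{-1}+|a|+|\tilde a|}\tau\,D_\omega(a-\tilde a).\tag{20}$$
If $|a-\tilde a|\le1/\omega$, this follows from (7) and the decay of $\psi_\omega'$. Otherwise, treat the two copies of $\psi_\omega$ separately. As $\int\psi_\omega=0$, we may subtract from the remaining factor its value at $-a$ or $-\tilde a$. That factor has derivative at most $C\varrho(0)(|t|+|a-\tilde a|)/\tau$, which gives (20).

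The law $\Pi$ is invariant under block rotations. So we may take $a=Uv\cdot x''$ and $\tilde a=U\tilde v\cdot x''$ and average over a uniform block rotation $U$. Represent a uniform direction in each block as a normalized Gaussian vector. This couples $a-\tilde a$ to $|v-\tilde v|g_0$, where $g_0\sim N(0,1)$, with $L^2$ error $o(|v-\tilde v|)$. The function $\sqrt{D_1}$ is Lipschitz and has a positive limit at infinity. Together with (7), this gives, uniformly in $v$ and $\tilde v$,
$$\mathbb E_UD_\omega(a-\tilde a)=(1+o(1))\,\mathbb ED_\omega(|v-\tilde v|g_0).$$
By Cauchy–Schwarz and (14), the average of (20) is $o(\varrho(0))$ times this quantity. Therefore
$$K(x)\ge(1-C\varepsilon)\,\frac\beta2\int\mathbb E(Z_v-Z_{\tilde v})^2\,\Pi(dv,d\tilde v).$$

By Gaussian integration by parts, $\frac\beta2\int\mathbb E(Z_v-Z_{\tilde v})^2d\Pi$ is the expected Gibbs average of $Z$. By convexity, it is at least $\beta^{-1}\mathbb E\log\int_Te^{\beta Z}$. Balls of radius $\eta$ in $T$ have measure $e^{-\ell^{O(1)}}$. By Dudley's bound, the expected maximal oscillation of $Z$ on them is $o(\Lambda_0)$. So for $\beta$ a large enough power of $\ell$, the last expression is at least $\mathbb E\sup_TZ-o(\Lambda_0)$. This proves (19).

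**Step 5: exact interpolation.** Let $t_i=\Lambda'/K(x_i)\in(0,1]$ if $x_i$ is typical, and $t_i=0$ otherwise. Use the labels
$$g_i=t_i\xi_i+\sqrt{1-t_i^2}\,\xi_i',$$
where $\xi'$ is an independent standard Gaussian vector. Given the inputs, $g$ is standard Gaussian, so (18) applies.

Put $h_0=(\sqrt n/\Lambda')\,\mathbb E_{\xi'}f$. Its values on the sample are realized with $Q_L\le(1+C\varepsilon)\sqrt n/\Lambda$. By (18), $\mathbb E(h_0(x_i)-\xi_i)^2$ is negligible. So whp Lemma 3.4 interpolates the residual with $Q_L=o(\sqrt n)$. Adding the two networks by Lemma 3.1 proves (i). ∎
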